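# Optimizer-Induced Mode Connectivity: One Path for AdamW and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kim, Zhang, Jiang and Pilanci (2026) proved that the interpolating parameters of a wide two-layer ReLU network remain connected under the norm constraint induced by AdamW, Signum, normalized momentum GD or Muon. We give a short proof that treats all four optimizers together and recovers their width thresholds. It rests on one observation: if two solutions have the same activation pattern and output sign in every position that both occupy, a single explicit arc joins them within the constraint. Four such arcs join any two solutions. The argument also gives a polynomial width threshold for Muon. It extends to entrywise $\ell_p$ constraints for $p\ge2$, and we show that the theorem fails for $p<2$.

## 1 Introduction

Independently trained neural networks can often be joined by a path of low loss (Garipov et al., 2018; Draxler et al., 2018). An optimizer with decoupled weight decay, however, confines its limits to a norm ball, and a connecting path may leave that ball. Zhang et al. (2026) asked whether the solutions inside the ball are connected. Their main result, *intra-optimizer connectivity* (their Theorems 3.1 and 3.2), says that for two-layer ReLU networks of width $m$ they are:

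- for normalized momentum GD and Muon when $m\ge4P$, where $P$ counts the activation patterns of the data;
- for AdamW and Signum when $m\ge m^*$, a threshold depending only on the data and the weight decay.

Their proof deforms each solution step by step into a sparse normal form. For Muon it merges neurons. Merging can violate the entrywise constraint of AdamW, so that case needs a second normal form and a passage through a convex reformulation. Altogether there are seven kinds of path: swapping, shrinking, merging, rescaling, averaging and two interpolations.

We avoid these deformations by combining neurons from *two different networks*, position by position. This averages their contributions to the constraint, whereas merging within a network adds them. Averaging is harmless for every norm in question. Our contributions are as follows.

- **One path for all four optimizers.** A single formula joins any two *compatible* solutions (Lemma 3.2). We construct no other path and use no normal form.
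- **Connectivity by counting.** Every solution is compatible with a sparse one, so four arcs connect any pair (Theorem 3.1). The thresholds $4P$ and $m^*$ follow (Theorem 3.2).
- **The role of the norm.** Width $2n+d(d+1)+2$ suffices for Muon on $n$ samples in dimension $d$. For entrywise $\ell_p$ constraints, large width guarantees connectivity exactly when $p\ge2$ (Section 3.3).

Complete proofs are in Appendix A.

## 2 Background

### 2.1 Notation

Fix $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$. A *neuron* is a pair $\nu=(w,a)\in\mathbb R^d\times\mathbb R$, with output $f(\nu)=a(Xw)_+$. A network of width $m$ is a list $\theta=(\nu_1,\dots,\nu_m)$, whose positions we call *slots*. We also write $\theta=(W,\alpha)$, where $W$ has columns $w_i$ and $\alpha$ has entries $a_i$. Its output is $(XW)_+\alpha=\sum_if(\nu_i)$.

The *pattern* of $w$ is $D=\operatorname{diag}\mathbf 1(Xw\ge0)$, so that $(Xw)_+=DXw$. The number of patterns is $P$. The vectors with a given pattern are closed under positive linear combinations.

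We write $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the entrywise maximum, Frobenius and operator norms, and treat a vector as a one-column matrix. The symbol $\preceq$ is the positive semidefinite order. Vectors $N\in\mathbb Z_{\ge0}^q$ are ordered coordinatewise, and $|N|$ is the sum of their entries.

### 2.2 Optimizers and Their Implicit Bias

Under suitable conditions, a convergent run with weight decay $\lambda$ ends in a ball of radius $1/\lambda$ for a norm $R$ determined by the optimizer (Xie & Li, 2024; Chen et al., 2024, 2025). This norm is $\|\cdot\|_{\max}$ for AdamW and Signum, $\|\cdot\|_F$ for normalized momentum GD, and $\|\cdot\|_{\rm op}$ for Muon. Zhang et al. (2026) accordingly define intra-optimizer connectivity as connectivity of

$$
\mathcal O_R(m,\lambda)=\big\{(W,\alpha)\in\mathbb R^{d\times m}\times\mathbb R^m:\ (XW)_+\alpha=y,\ \max\{R(W),R(\alpha)\}\le1/\lambda\big\}.
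$$

We call its elements *solutions*, and count the empty set as connected. The implicit-bias results motivate the definition but are not used in the proofs. Unless stated otherwise, $R$ is any of these three norms.

### 2.3 Mode Connectivity

A standard way to connect two networks is to make them sparse, move them onto disjoint neurons, and interpolate (Freeman & Bruna, 2017; Kuditipudi et al., 2019). Width $n+1$ suffices in the unregularized setting of Nguyen (2021) and for the $\ell_2$-penalized objective of Kim et al. (2025). Baturin (2026) and Eshima & Yamada (2026) give further results for penalized models. These works do not treat the sets $\mathcal O_R$.

We keep that outline and borrow several tools. Linearity of the output in $aw$ for a fixed pattern underlies the convex reformulation of Pilanci & Ergen (2020). Wang et al. (2022) use neuron merging and Carathéodory's theorem to make networks sparse.

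The closest work is Zhang et al. (2026). Our sum (2) is the endpoint of their merging path, and applying Dickson's lemma to neuron counts is their idea. The new step is to use the sum across two networks, which makes it valid for the max norm and removes their reductions. We assume none of their results.

## 3 Mode Connectivity Through Compatible Solutions

### 3.1 Conceptual Framework

Give a neuron $\nu=(w,a)$ the block-diagonal *cost matrix*

$$
Q(\nu)=\begin{pmatrix}ww^\top&0\\0&a^2\end{pmatrix}\succeq0.
$$

With $Q_i=Q(\nu_i)$, the two blocks of $\sum_iQ_i$ are $WW^\top$ and $\|\alpha\|_2^2$. Hence

$$
\max\{R(W),R(\alpha)\}^2=\Phi_R(Q_1,\dots,Q_m),\tag{1}
$$

where $\Phi_R$ is as follows.

| $R$ | $\Phi_R(Q_1,\dots,Q_m)$ |
|---|---|
| max norm | the largest diagonal entry of any $Q_i$ |
| Frobenius norm | the larger of the traces of the two blocks of $\sum_iQ_i$ |
| operator norm | the largest eigenvalue of $\sum_iQ_i$ |

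Each $\Phi_R$ is a maximum of linear functions $\sum_i\operatorname{tr}(M_iQ_i)$ with $M_i\succeq0$. It is therefore **convex and nondecreasing** for $\preceq$. Note also that a solution remains a solution if we permute its slots, insert zero neurons, or delete neurons with $a=0$.

**Definition 3.1 (Types and compatibility).** A neuron $(w,a)$ with $a\ne0$ has *type* $(D,\operatorname{sign}a)$, where $D$ is the pattern of $w$. There are $2P$ types, and a neuron with $a=0$ has none. Two neurons are *compatible* if they share a type or one of them is $0=(0,0)$. Two networks of equal width are *compatible* if their neurons are compatible in every slot.

We add compatible neurons by setting $\nu\oplus0=0\oplus\nu=\nu$ and, when they share a type,

$$
(w,a)\oplus(w',a')=\Big(\frac{aw+a'w'}{c},\ c\Big),\qquad c=\operatorname{sign}(a)\sqrt{a^2+a'^2}.\tag{2}
$$

**Lemma 3.1.** *Compatible neurons satisfy*

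$$
f(\nu\oplus\nu')=f(\nu)+f(\nu'),\qquad Q(\nu\oplus\nu')\preceq Q(\nu)+Q(\nu').
$$

*If they share a type, their sum has that type.*

### 3.2 Intra-Optimizer Connectivity in Two-Layer ReLU Networks

The proof has two steps. We first turn compatibility into a path, and then find a chain of compatible solutions by counting.

**Lemma 3.2.** *Compatible solutions $\theta=(\nu_i)$ and $\theta'=(\nu_i')$ are joined within $\mathcal O_R(m,\lambda)$ by the continuous arc*

$$
\gamma_i(t)=\big(\sqrt{1-t}\,\nu_i\big)\oplus\big(\sqrt t\,\nu_i'\big),\qquad 0\le t\le1,\quad i=1,\dots,m.\tag{3}
$$

To make a solution sparse, it is now enough to know that some sparse solution fits into its slots. This depends only on how many neurons of each type the two have.

**Definition 3.2 (Profiles).** The *profile* $N(\theta)\in\mathbb Z_{\ge0}^{2P}$ lists the number of neurons of each type in $\theta$. Let $\mathcal N_R$ be the set of profiles of solutions of all widths, and put

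$$
k_R=\max\{|N|: N\text{ is a minimal element of }\mathcal N_R\},
$$

with $k_R=0$ if there are no solutions.

Dickson's lemma (Dickson, 1913) states that every subset of $\mathbb Z_{\ge0}^q$ has finitely many minimal elements. Indeed, an infinite sequence of distinct minimal elements would have a subsequence that is nondecreasing in every coordinate, which is impossible. Thus $k_R$ is finite, and for each $R$ it depends only on $(X,y,\lambda)$.

**Proposition 3.1.** *Every solution is compatible with a solution that has at most $k_R$ nonzero neurons, each of which has a type.*

When $m\ge2k_R$, there is room to move one sparse solution off the slots of another. Networks on disjoint slots are compatible, and connectivity follows.

**Theorem 3.1.** *If $m\ge2k_R$, any two points of $\mathcal O_R(m,\lambda)$ are joined within $\mathcal O_R(m,\lambda)$ by four arcs of the form (3).*

This gives connectivity at large width for all four optimizers. It remains to compare $2k_R$ with the thresholds of Zhang et al. (2026).

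Their $m^*$ is defined as follows (their Definition 3.6 and Proposition 3.2). Let $Z$ consist of those $N\in\mathbb Z_{\ge0}^{2P}$ for which there are vectors $u_\tau\in\mathbb R^d$, one for each type $\tau=(D_\tau,\varepsilon_\tau)$, such that

$$
\sum_\tau\varepsilon_\tau D_\tau Xu_\tau=y,\qquad\|u_\tau\|_\infty\le N_\tau/\lambda^2,\qquad u_\tau=0\ \text{ or }\ u_\tau\text{ has pattern }D_\tau.\tag{4}
$$

Then $m^*$ is twice the largest value of $|N|$ over the minimal elements of $Z$, or $0$ if $Z$ is empty.

**Proposition 3.2.**

*i) For the Frobenius and operator norms, $k_R\le2P$.*

*ii) For the max norm, $2k_R=m^*$.*

Theorem 3.1 and Proposition 3.2 together give both of their theorems, with the original thresholds.

**Theorem 3.2 (Intra-optimizer connectivity).** *The set $\mathcal O_R(m,\lambda)$ is path-connected for normalized momentum GD and Muon when $m\ge4P$, and for AdamW and Signum when $m\ge m^*$.*

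### 3.3 Extensions: the Role of the Norm

The results of this subsection are not needed for Theorem 3.2. The threshold $4P$ is exponential in the rank of the data, since $P\ge2^{\operatorname{rank}X}$. Any other bound on $k_R$ can be used in Theorem 3.1, and a dimension count gives a polynomial one.

**Proposition 3.3.** *For the Frobenius and operator norms, $k_R\le n+d(d+1)/2+1$. Hence $\mathcal O_R(m,\lambda)$ is path-connected when $m\ge2n+d(d+1)+2$.*

The proof of Theorem 3.1 relies on the constraint being convex in the cost matrices. Among entrywise $\ell_p$ norms, this property marks the exact range in which the theorem holds.

**Proposition 3.4.** *Let $R$ be the entrywise $\ell_p$ norm.*

*i) If $2\le p\le\infty$, Theorem 3.1 holds for $R$.*

*ii) If $1\le p<2$, $n=d=1$ and $X=y=\lambda=1$, then $\mathcal O_R(m,\lambda)$ consists of exactly $m$ points. It is therefore disconnected for every $m\ge2$.*

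## 4 Conclusion and Future Work

Intra-optimizer connectivity follows from one arc between compatible solutions and a count of neuron types. The same argument serves AdamW, Signum, normalized momentum GD and Muon, and the optimizer affects only the number $k_R$. We have not revisited the separate inter-optimizer results of Zhang et al. (2026).

Two questions remain. We do not know whether the term of order $d^2$ in Proposition 3.3 is necessary for Muon. Also, the sum (2) uses scalar output weights, so vector outputs and deeper networks would need a replacement for it.

## A Proofs in Section 3

### A.1 Intra-Optimizer Connectivity (Sections 3.1 and 3.2)

**Proof of Lemma 3.1.** The claims are immediate if one neuron is $0$. Otherwise let $D$ be the common pattern, and set $r=a/c$ and $s=a'/c$. Then $r,s>0$, $r^2+s^2=1$, and $\nu\oplus\nu'=(rw+sw',c)$. This neuron has the common type, so its output is

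$$
c\,DX(rw+sw')=a\,DXw+a'DXw'=f(\nu)+f(\nu').
$$

The cost inequality follows from $c^2=a^2+a'^2$ and the identity

$$
(rw+sw')(rw+sw')^\top+(sw-rw')(sw-rw')^\top=ww^\top+w'w'^\top.\qquad\square
$$

**Proof of Lemma 3.2.** Multiplying a neuron by $\rho\ge0$ multiplies both $f$ and $Q$ by $\rho^2$. It preserves the type if $\rho>0$ and gives the zero neuron if $\rho=0$. So (3) is defined, with $\gamma(0)=\theta$ and $\gamma(1)=\theta'$.

If $\nu_i$ or $\nu_i'$ is $0$, then $\gamma_i(t)$ is $\sqrt t\,\nu_i'$ or $\sqrt{1-t}\,\nu_i$, which is continuous. Otherwise, on all of $[0,1]$,

$$
\gamma_i(t)=\Big(\frac{(1-t)a_iw_i+t\,a_i'w_i'}{c_i(t)},\ c_i(t)\Big),\qquad c_i(t)=\operatorname{sign}(a_i)\sqrt{(1-t)a_i^2+t\,a_i'^2}\ne0,
$$

which is also continuous. By Lemma 3.1,

$$
f(\gamma_i(t))=(1-t)f(\nu_i)+tf(\nu_i'),\qquad Q(\gamma_i(t))\preceq(1-t)Q(\nu_i)+tQ(\nu_i').
$$

Summing the first relation over $i$ shows that $\gamma(t)$ has output $y$. Since $\Phi_R$ is nondecreasing and convex, the second shows that the quantity (1) for $\gamma(t)$ is at most $(1-t)\lambda^{-2}+t\lambda^{-2}=\lambda^{-2}$. $\square$

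**Proof of Proposition 3.1.** Let $\theta$ be a solution. Among solutions $\xi$ of any width with $N(\xi)\le N(\theta)$, choose one that minimizes $|N(\xi)|$. Its profile is minimal in $\mathcal N_R$, so $|N(\xi)|\le k_R$.

Discard the neurons of $\xi$ with $a=0$. Since $N(\xi)\le N(\theta)$, we can put the others into distinct slots in which $\theta$ has a neuron of the same type. Fill the remaining slots with zeros. The result is the required solution. $\square$

**Proof of Theorem 3.1.** Let $\theta,\eta\in\mathcal O_R(m,\lambda)$, and let $\theta',\eta'$ be the solutions that Proposition 3.1 gives for them. Let $S$ and $T$ be the sets of nonzero slots of $\theta'$ and $\eta'$. Since $|S|+|T|\le2k_R\le m$, at least $|S\cap T|$ slots lie outside $S\cup T$.

Move the neurons of $\theta'$ in $S\cap T$ to such slots, leaving zeros behind, and call the resulting solution $\theta''$. In each slot, either one of $\theta',\theta''$ is zero or both hold the same neuron, which has a type. Also, $\theta''$ and $\eta'$ occupy disjoint slots. Consecutive terms of

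$$
\theta,\quad\theta',\quad\theta'',\quad\eta',\quad\eta
$$

are therefore compatible, and Lemma 3.2 joins them. $\square$

**Proof of Proposition 3.2.** i) Take a solution with minimal profile, and suppose that two of its neurons $\nu,\nu'$ share a type. Replace them by $\nu\oplus\nu'$ and $0$. By Lemma 3.1, the output is unchanged and $\sum_iQ_i$ does not increase. For these two norms $\Phi_R$ is a nondecreasing function of that sum, so we obtain a solution with a strictly smaller profile. This is a contradiction. Hence each of the $2P$ types occurs at most once.

ii) Given a solution $\theta$, let $u_\tau$ be the sum of $|a_i|w_i$ over its neurons of type $\tau$. These vectors satisfy (4) with $N=N(\theta)$, so $\mathcal N_R\subseteq Z$.

Conversely, suppose that $N$ and $(u_\tau)$ satisfy (4). For each $u_\tau\ne0$ we have $N_\tau\ge1$, and we take $N_\tau$ copies of the neuron $(\lambda u_\tau/N_\tau,\ \varepsilon_\tau/\lambda)$. Together these neurons form a solution with profile at most $N$.

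Thus $Z$ contains $\mathcal N_R$, and every element of $Z$ lies above an element of $\mathcal N_R$. The two sets therefore have the same minimal elements, and $m^*=2k_R$. $\square$

**Proof of Theorem 3.2.** In each case Proposition 3.2 gives $m\ge2k_R$, so Theorem 3.1 applies. $\square$

### A.2 Extensions (Section 3.3)

**Proof of Proposition 3.3.** Carathéodory's theorem for cones states that a nonnegative combination of vectors in a $q$-dimensional real space is a nonnegative combination of at most $q$ of them.

Take a solution $(\nu_i)$ with minimal profile $N$. The pairs $(f(\nu_i),Q(\nu_i))$ lie in a space of dimension $q=n+d(d+1)/2+1$. Their sum therefore equals $\sum_ib_i\,(f(\nu_i),Q(\nu_i))$ for some $b_i\ge0$, at most $q$ of which are nonzero. The network $(\sqrt{b_i}\,\nu_i)$ has the same output and the same sum of cost matrices, so it is a solution. Its profile is at most $N$, and hence equals $N$ by minimality. Thus $|N|\le q$, and connectivity follows from Theorem 3.1. $\square$

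**Proof of Proposition 3.4.** i) Form two lists: the first $d$ diagonal entries of all the $Q_i$, and their last diagonal entries. Equation (1) holds with $\Phi_R$ equal to the larger of the $\ell_{p/2}$ norms of these lists. Since $p/2\ge1$, this function is convex, and it is nondecreasing on positive semidefinite arguments. Solutions are again preserved by permuting slots, inserting zeros and deleting neurons with $a=0$. The proof of Theorem 3.1 uses no other property of $R$.

ii) Regard $W$ as a vector $w\in\mathbb R^m$. A solution satisfies $\|w\|_2\le\|w\|_p\le1$ and $\|\alpha\|_2\le\|\alpha\|_p\le1$, while

$$
1=\sum_ia_i(w_i)_+\le\|w\|_2\|\alpha\|_2.
$$

So all four norms equal $1$. Since $x^2<x^p$ for $0<x<1$, both $w$ and $\alpha$ are signed coordinate vectors. The output condition then forces $w=\alpha=e_i$ for some $i$, and each of these $m$ points is a solution. $\square$
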